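\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Expect}{\mathsf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CADD}{\mathsf{CADD}}
\newcommand{\WADD}{\mathsf{WADD}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A Short Proof Of The Asymptotic Optimality\\ Of The Periodic-CUSUM Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Banerjee, Gurram, and Whipps that the
Periodic-CUSUM algorithm is asymptotically optimal under the criteria of Lorden and Pollak.
The universal lower bound on the delay is obtained from Wald's identity, Jensen's inequality, and
the sum of a geometric series. No law of large numbers is used, and no assumption is added.
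The argument also gives an explicit lower bound at every false alarm level, and it removes an
integrability condition from the result for an unknown post-change law.
\end{abstract}

\section{Introduction}

In quickest change detection, observations arrive one at a time and their law changes at an
unknown moment. A good stopping rule reacts soon after that moment and runs for a long time if
nothing changes \cite{page,lorden,pollak}. Motivated by traffic, social network, and neural data,
Banerjee, Gurram, and Whipps \cite{bgw} studied this problem for independent observations whose
densities repeat periodically. Their main result concerns rules whose mean time to false alarm
is at least $\beta$. It says that the best worst-case delay is asymptotic to $(\log\beta)/I$,
where $I$ is the Kullback-Leibler divergence averaged over a period, and that a periodic form of
Page's CUSUM rule achieves this delay.

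The proofs in \cite{bgw} and in its longer version \cite{bgw-long} check the hypotheses of two
general theorems of Lai \cite{lai}. The harder of the two is the lower bound, for which there
are two standard methods. Lorden \cite{lorden}, working with i.i.d.\ data and his own criterion,
cuts a detection rule into a succession of sequential tests and applies Wald's bound on the
expected sample size to each. Lai's method also covers Pollak's criterion. It finds a time window
in which a false alarm is unlikely and splits the event of an alarm in that window according to
the size of the likelihood ratio. One part is bounded by a change of measure and the other by a
maximal law of large numbers, with the window length and the splitting level tuned so that both
vanish. Ram and Ramdas \cite{ram} give a recent self-contained proof of this kind for i.i.d.\ data.

We show that the window, the splitting, and the law of large numbers can all be dropped.
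Give an alarm at time $\tau$ the weight $e^{-\theta(\tau-\nu)}$ for each candidate change point
$\nu\le\tau$. On every sample path these weights add up to at most $1+1/\theta$. If the delay is
small, Jensen's inequality forces each weight to have a large mean even when there is no change.
Comparing these two facts gives the lower bound.

The tools are classical. The combination of a change of measure, Jensen's inequality, and Wald's
identity comes from Wald's bound for sequential tests \cite{wald}. Summing over change points with
the survival probabilities as weights is familiar from the integral average delay
\cite{pollak-tart,polun-tart}, and our geometric sum is a smooth counterpart of the count over
windows in \cite[Lemma~6]{ram}. Related lower bounds, under constraints on a false alarm
probability, are in \cite{yakir,brodsky,gopalan}. For the performance of the algorithm we adapt
three known arguments: comparison with a one-sided test \cite{lorden}, the truncation used to prove
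the elementary renewal theorem \cite{gut}, and the bound on the mean of a stopped Shiryaev-Roberts
statistic \cite{pollak87,shin}. Our contribution is the discounted sum in the lower bound, which we
have not seen elsewhere, and the resulting derivation of both delay bounds from one elementary
lemma. The proofs do not invoke any result from the works just cited.

\section{Model for Statistically Periodic Data}

All densities are taken with respect to a fixed $\sigma$-finite measure.

\begin{definition}[\cite{bgw}]
A sequence $\{X_n\}_{n\ge1}$ of independent random variables is independent and periodically
identically distributed (i.p.i.d.) with law $(f_1,\dots,f_T)$ if each $X_n$ has density $f_n$,
where the list of densities is extended by $f_{n+T}=f_n$.
\end{definition}

Fix two such laws, $(f_1,\dots,f_T)$ and $(g_1,\dots,g_T)$. Under $\Prob_\nu$ the observations are
independent, and $X_n$ has density $f_n$ for $n<\nu$ and $g_n$ for $n\ge\nu$. Under $\Prob_\infty$
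the change never occurs. Let $\F_n=\sigma(X_1,\dots,X_n)$, with $\F_0$ trivial. Stopping times take
values in $\{1,2,\dots,\infty\}$, and $\Expect[Y;B]$ means $\Expect[Y\mathbf 1_B]$.

Section~\ref{sec:known} states the lower bound and the matching performance of the algorithm.
Section~\ref{sec:unknown} treats finitely many candidate post-change laws. All proofs are
collected in Section~\ref{sec:proofs}.

\section{Optimality Theory for General i.p.i.d.\ Processes}\label{sec:known}

For a stopping time $\tau$, the event $\{\tau\ge\nu\}$ lies in $\F_{\nu-1}$, on which $\Prob_\nu$
and $\Prob_\infty$ agree. We may therefore write
\begin{equation}\label{eq:p}
p_\nu=\Prob_\nu(\tau\ge\nu)=\Prob_\infty(\tau\ge\nu),
\qquad\text{and then}\qquad
\sum_{\nu\ge1}p_\nu=\Expect_\infty[\tau].
\end{equation}
The delays of Pollak \cite{pollak} and Lorden \cite{lorden}, in the form used in \cite{bgw}, are
\[
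\CADD(\tau)=\sup_{\nu:\,p_\nu>0}\Expect_\nu[\tau-\nu\mid\tau\ge\nu],
\qquad
\WADD(\tau)=\sup_{\nu\ge1}\,\esssup\,\Expect_\nu[\tau-\nu\mid\F_{\nu-1}].
\]
Each is to be minimized under the constraint $\Expect_\infty[\tau]\ge\beta$. Averaging
$\Expect_\nu[\tau-\nu\mid\F_{\nu-1}]$ over $\{\tau\ge\nu\}$ shows that
$\CADD(\tau)\le\WADD(\tau)$.

Put
\[
Z_i=\log\frac{g_i(X_i)}{f_i(X_i)},\qquad
S_{k,n}=\sum_{i=k}^nZ_i,\qquad
I=\frac1T\sum_{i=1}^TD(g_i\,\|\,f_i),
\]
where $D$ is the Kullback-Leibler divergence. As in \cite{bgw}, the only assumption is
$0<I<\infty$. In particular, $Z_i$ may equal $-\infty$ before the change. After the change $Z_i$
is integrable with mean $D(g_i\,\|\,f_i)\ge0$, since its negative part is at most $e^{-Z_i}$, whose
mean is at most one. The Periodic-CUSUM algorithm with threshold $A$ is
\begin{equation}\label{eq:cusum}
W_n=\max_{1\le k\le n}S_{k,n},\qquad \tau_c=\inf\{n\ge1:W_n>A\}.
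\end{equation}

Both delay bounds rest on the following periodic form of Wald's identity.

\begin{lemma}\label{lem:wald}
Let $Y_i=h_i(X_i)$, where $h_{i+T}=h_i$ and $h_i$ is integrable under $g_i$ with mean $\mu_i\ge0$.
Put $\mu=\frac1T\sum_{i=1}^T\mu_i$. If $\tau$ is a stopping time with $p_\nu>0$ and
$d_\nu=\Expect_\nu[\tau-\nu\mid\tau\ge\nu]<\infty$, then
\begin{equation}\label{eq:wald}
\mu\,(d_\nu-T)\;\le\;\Expect_\nu\Big[\sum_{i=\nu}^\tau Y_i\;\Big|\;\tau\ge\nu\Big]
\;\le\;\mu\,(d_\nu+T).
\end{equation}
\end{lemma}

The upper estimate in \eqref{eq:wald} leads to a lower bound on the delay of every rule.

\begin{theorem}\label{thm:LB}
Let $0<I<\infty$ and $\beta>1$. For every stopping time $\tau$ with $\Expect_\infty[\tau]\ge\beta$
and every $\theta>0$,
\begin{equation}\label{eq:LB}
\WADD(\tau)\;\ge\;\CADD(\tau)\;\ge\;\frac{\log\beta-\log(1+1/\theta)-IT}{I+\theta}.
\end{equation}
With $\theta=1/\log\beta$, the right side is $\frac{\log\beta}{I}(1+o(1))$ as $\beta\to\infty$.
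\end{theorem}

The lower estimate in \eqref{eq:wald} shows that $\tau_c$ attains this bound to first order.

\begin{theorem}\label{thm:UB}
Let $0<I<\infty$ and $A=\log\beta$. Then $\Expect_\infty[\tau_c]\ge\beta$ and, as $\beta\to\infty$,
\[
\CADD(\tau_c)\;\le\;\WADD(\tau_c)\;\le\;\frac{\log\beta}{I}(1+o(1)).
\]
\end{theorem}

These two theorems contain Theorems~3.1 and~3.2 of \cite{bgw}. Together they say that $\tau_c$ is
asymptotically optimal under both criteria.

\section{Optimality With Unknown Post-Change i.p.i.d.\ Law}\label{sec:unknown}

Suppose now that the post-change law is one of $M$ candidates
$(g_1^{(\ell)},\dots,g_T^{(\ell)})$, $1\le\ell\le M$. Define $Z_i^{(\ell)}$, $S_{k,n}^{(\ell)}$,
$W_n^{(\ell)}$, and $I_\ell$ from the $\ell$th candidate as above. Following \cite{bgw}, put
\[
R_n^{(\ell)}=\sum_{k=1}^ne^{S_{k,n}^{(\ell)}},\qquad R_n=\sum_{\ell=1}^MR_n^{(\ell)},
\]
and consider the rules
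\[
\tau_{cm}=\inf\Big\{n\ge1:\max_\ell W_n^{(\ell)}\ge\log(\beta M)\Big\},
\qquad
\tau_{sr}=\inf\{n\ge1:R_n\ge\beta M\}.
\]

\begin{theorem}\label{thm:unknown}
Let $0<I_\ell<\infty$ for each $\ell$. Then $\{R_n-nM\}$ is a martingale under $\Prob_\infty$, and
\[
\Expect_\infty[\tau_{cm}]\ge\Expect_\infty[\tau_{sr}]\ge\beta.
\]
When the $\ell$th candidate is the true post-change law, as $\beta\to\infty$,
\[
\CADD(\tau_{cm})\;\le\;\WADD(\tau_{cm})\;\le\;\frac{\log\beta}{I_\ell}(1+o(1)).
\]
\end{theorem}

By Theorem~\ref{thm:LB}, the single rule $\tau_{cm}$ is therefore asymptotically optimal for all
$M$ candidates. This is Theorem~4.1 of \cite{bgw} without its hypothesis
$\Expect_\infty[R_{\tau_{sr}}]<\infty$.

\section{Conclusions and Future Work}

We proved the optimality theorems of \cite{bgw} by working with expected values, with no estimate
on the fluctuations of the log likelihood ratio. The explicit bound \eqref{eq:LB} falls short of
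$(\log\beta)/I$ by $O(\log\log\beta)$, and we do not claim that this remainder is sharp. Apart from
the change of measure, its proof needs only an upper bound on the mean of the stopped log
likelihood ratio. It would be natural to try it on dependent or controlled observations for which
such a bound is available.

\section{Proofs}\label{sec:proofs}

Since $I<\infty$, each $g_i$ vanishes almost everywhere on $\{f_i=0\}$. Hence, for $n\ge\nu$, the
density of $\Prob_\nu$ with respect to $\Prob_\infty$ on $\F_n$ is $e^{S_{\nu,n}}$, where
$e^{-\infty}=0$. Summing over the events $\{\tau=n\}$ gives, for every stopping time $\tau$ and
every $\F_\tau$-measurable $V\ge0$,
\begin{equation}\label{eq:com}
\Expect_\infty\big[Ve^{S_{\nu,\tau}};\ \nu\le\tau<\infty\big]
=\Expect_\nu[V;\ \nu\le\tau<\infty].
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:wald}]
For $i\ge\nu$, the event $\{\tau\ge i\}\in\F_{i-1}$ is independent of $Y_i$. Therefore
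\[
\Expect_\nu\Big[\sum_{i=\nu}^\tau Y_i;\ \tau\ge\nu\Big]
=\sum_{i\ge\nu}\mu_i\,\Prob_\nu(\tau\ge i)
=\Expect_\nu\Big[\sum_{i=\nu}^\tau\mu_i;\ \tau\ge\nu\Big].
\]
Fubini's theorem applies because $\sup_{i\ge\nu}\Expect_\nu|Y_i|<\infty$ and
$\sum_{i\ge\nu}\Prob_\nu(\tau\ge i)=p_\nu(d_\nu+1)<\infty$.
The $\mu_i$ are nonnegative, and any $T$ consecutive ones add up to $\mu T$. So, with
$j=\lfloor(\tau-\nu)/T\rfloor$, both $\sum_{i=\nu}^\tau\mu_i$ and $\mu(\tau-\nu)$ lie in
$[j\mu T,(j+1)\mu T]$. They thus differ by at most $\mu T$, and division by $p_\nu$ gives
\eqref{eq:wald}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LB}]
We may assume that $d=\CADD(\tau)$ is finite. Fix $\nu$ with $p_\nu>0$. On $\{\tau\ge\nu\}$, both
$\tau$ and $S_{\nu,\tau}$ are then finite $\Prob_\nu$-almost surely. Apply \eqref{eq:com} with
$V=e^{-\theta(\tau-\nu)-S_{\nu,\tau}}$ where these are finite, and $V=0$ elsewhere. Then use
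Jensen's inequality and Lemma~\ref{lem:wald} with $Y_i=Z_i$:
\[
\Expect_\infty\big[e^{-\theta(\tau-\nu)};\ \nu\le\tau<\infty\big]
\;\ge\;p_\nu\,\Expect_\nu\big[e^{-\theta(\tau-\nu)-S_{\nu,\tau}}\;\big|\;\tau\ge\nu\big]
\;\ge\;p_\nu\,e^{-\theta d-I(d+T)}.
\]
Sum over $\nu$. On the left, every path with $\tau<\infty$ satisfies
$\sum_{\nu=1}^\tau e^{-\theta(\tau-\nu)}\le(1-e^{-\theta})^{-1}\le1+1/\theta$.
On the right, $\sum_\nu p_\nu\ge\beta$ by \eqref{eq:p}. Hence
\[
1+1/\theta\;\ge\;\beta\,e^{-\theta d-I(d+T)}.
\]
Taking logarithms gives \eqref{eq:LB}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:UB}]
\emph{False alarms.} If a stopping time $\tau$ is finite $\Prob_\infty$-almost surely, then
\eqref{eq:com} with $V=1$ and \eqref{eq:p} give
\begin{equation}\label{eq:sr}
\Expect_\infty\Big[\sum_{\nu=1}^\tau e^{S_{\nu,\tau}}\Big]
=\sum_{\nu\ge1}\Prob_\nu(\nu\le\tau<\infty)
\le\sum_{\nu\ge1}p_\nu=\Expect_\infty[\tau].
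\end{equation}
For $\tau=\tau_c$, some term $e^{S_{\nu,\tau}}$ exceeds $e^A=\beta$, so
$\Expect_\infty[\tau_c]\ge\beta$. If instead $\Prob_\infty(\tau_c=\infty)>0$, this inequality is
trivial.

\emph{Delay.} Let $Y_i=\min\{Z_i,\sqrt A\}$, with post-change means $\mu_i$ and average $\mu$ as in
Lemma~\ref{lem:wald}. As $A\to\infty$, dominated convergence gives $\mu_i\to D(g_i\,\|\,f_i)$, and
so $\mu\to I$. If $D(g_i\,\|\,f_i)=0$, then $Z_i=0$ almost surely and $\mu_i=0$. Thus for all large
$A$ every $\mu_i$ is nonnegative and $\mu>0$. Fix such an $A>0$ and any $\nu$, and let
\[
\sigma=\inf\Big\{n\ge\nu:\sum_{i=\nu}^nY_i>A\Big\}.
\]
For $m\ge\nu$, the sum $\sum_{i=\nu}^{\sigma\wedge m}Y_i$ is at most $A+\sqrt A$, because its last
term is at most $\sqrt A$ and the others add up to at most $A$. Lemma~\ref{lem:wald}, applied to
the bounded stopping time $\sigma\wedge m\ge\nu$, gives
\[
\mu\big(\Expect_\nu[(\sigma\wedge m)-\nu]-T\big)\le A+\sqrt A.
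\]
By monotone convergence the same holds for $\sigma$. Now $\tau_c\le\sigma$, since
$W_n\ge S_{\nu,n}\ge\sum_{i=\nu}^nY_i$ for $n\ge\nu$. Also, $\sigma$ is independent of
$\F_{\nu-1}$. Hence, almost surely,
\[
\Expect_\nu[\tau_c-\nu\mid\F_{\nu-1}]\;\le\;\Expect_\nu[\sigma-\nu]\;\le\;\frac{A+\sqrt A}{\mu}+T.
\]
The right side does not depend on $\nu$ and equals $\frac AI(1+o(1))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
We have $R_0^{(\ell)}=0$ and $R_n^{(\ell)}=(1+R_{n-1}^{(\ell)})\,e^{Z_n^{(\ell)}}$. Under
$\Prob_\infty$ the last factor has mean one and is independent of $\F_{n-1}$, which proves the
martingale claim. If $\tau_{sr}$ is finite $\Prob_\infty$-almost surely, adding \eqref{eq:sr} over
the $M$ candidates gives
\[
\beta M\le\Expect_\infty[R_{\tau_{sr}}]\le M\,\Expect_\infty[\tau_{sr}].
\]
Otherwise $\Expect_\infty[\tau_{sr}]=\infty$. Next, $R_n\ge\exp(\max_\ell W_n^{(\ell)})$ implies
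$\tau_{cm}\ge\tau_{sr}$. Finally, $\tau_{cm}$ stops no later than the rule \eqref{eq:cusum} for the
$\ell$th candidate with $A=\log(\beta M)$. Since $\log(\beta M)/\log\beta\to1$, the delay bound
follows from Theorem~\ref{thm:UB}.
\end{proof}

\end{document}
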